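# Sharp Łojasiewicz Exponents for Policy Optimization via Convex Parameterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun and Fazel showed that a control cost with a convex parameterization satisfies a Łojasiewicz inequality with exponent 1. They obtained exponent 1/2, known as gradient dominance, under a strong convexity type hypothesis. We replace that hypothesis by a necessary and sufficient condition, valid for every exponent below 1 and for nonsmooth costs. We then determine the sharp exponents for state feedback minimization of the $\mathcal L_2$ gain ($\mathcal H_\infty$ norm), where the policy optimization literature gives exponent 1. In continuous time, when the optimum is attained, the exponent is exactly $1-1/(2k)$, where $k$ is the size of a Jordan block associated with the Riccati equation. In discrete time with $n\ge2$ states, the worst case is exactly $1-1/(4n-4)$. In both settings the cost is gradient dominant outside a null set of plants.

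## 1 Introduction

This paper determines how strong a gradient inequality follows from a convex parameterization. We give an exact criterion in terms of the controller alone, and we evaluate it for robust control, where the convex problem is not strongly convex and the cost is not differentiable.

Our main example is the continuous or discrete time system

$$\dot x=Ax+Bu+B_ww\qquad\text{or}\qquad x^+=Ax+Bu+B_ww, \tag{1}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^p$ and output $(Q^{1/2}x,R^{1/2}u)$. We make the standard assumptions that $(A,B)$ is stabilizable and that $Q$, $R$ and $W=B_wB_w^\top$ are positive definite. For a stabilizing controller $u=Kx$, the cost $\mathcal L(K)$ is the squared $\mathcal L_2$ gain from $w$ to the output. For other $K$ it is $+\infty$.

**Łojasiewicz inequalities.** For any cost $\mathcal L$, write $\operatorname{gap}(K)=\mathcal L(K)-\inf\mathcal L$ and define the slope

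$$|\nabla\mathcal L|(K)=\limsup_{K'\to K}\frac{\max\{\mathcal L(K)-\mathcal L(K'),0\}}{\|K-K'\|_F}.$$

The slope equals $\|\nabla\mathcal L(K)\|_F$ at points of differentiability, and it is at most the norm of any Fréchet subgradient. The Łojasiewicz inequality with exponent $\theta$ requires, for some $C>0$ and all nonoptimal $K$ in a given set,

$$|\nabla\mathcal L|(K)\ge C\operatorname{gap}(K)^\theta. \tag{2}$$

On a sublevel set, a smaller exponent gives a stronger inequality. The case $\theta=1/2$ is *gradient dominance*.

**Convex parameterization.** Gradient dominance was proved for the linear quadratic regulator (LQR) in [2,3]. Sun and Fazel [1, Theorem 1] considered problems that become convex under $K=LP^{-1}$. They obtained $\theta=1$ in general, and $\theta=1/2$ when the convex problem is strongly convex or itself gradient dominant. The frameworks in [4,5] cover dynamic controllers and nonsmooth costs. They yield exponent 1 or optimality of nondegenerate stationary points. Watanabe and Zheng [6] derive gradient dominance for LQR from its convex lifting and quadratic growth, and our Theorem 1 extends that line of reasoning.

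**Recent works on robust policy optimization.** For the discrete time $\mathcal L_2$ gain, Guo and Hu [7] proved that Clarke stationary points are optimal. Watanabe, Liao and Zheng [8] proved (2) with $\theta=1$, and an $O(\epsilon^{-4})$ bound for approximate stationarity of the subgradient method. Wang and Tang [9] reach gap $\epsilon$ with $\tilde O(np\,\epsilon^{-3})$ cost evaluations, matching in $\epsilon$ the rate for nonsmooth hidden convex problems in [10]. For mixed $\mathcal H_2/\mathcal H_\infty$ design, [11] proves global sublinear convergence of natural gradient methods, and [12] proves optimality of stationary points.

**Error bounds.** For convex functions, (2) is equivalent to a growth condition [13]. Generic quadratic growth under linear perturbations is also known; see [15] and its references. For semidefinite programs, general theory gives exponents $1-2^{-d}$, where the singularity degree $d$ can grow linearly with the matrix size [16,17]. Facial reduction, which underlies those bounds, was applied to $\mathcal H_\infty$ synthesis in [18]. Fractional powers caused by imaginary Jordan blocks are familiar in the perturbation theory of Hamiltonian matrices and Riccati equations; see [19].

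**Motivation:** These results do not decide whether the $\mathcal L_2$ gain is gradient dominant, as the LQR cost is, or how badly this property can fail.

**Contributions:** Theorem 1 strengthens [1, Theorem 1]. It shows that exponent $1-1/q$ is equivalent to growth of order $q$ in $K$. It also gives exponent $1/2$ without strong convexity, both for objectives with a quadratic input penalty and for almost every linear perturbation of an arbitrary convex objective.

Theorem 2 is our main technical contribution. It gives the exact exponent of the $\mathcal L_2$ gain for every continuous time plant with an optimal controller, the exact worst case in discrete time, and generic gradient dominance. In particular, the growth order is linear in $n$, whereas the general semidefinite bound is exponential. As far as we know, these statements are new.

**Outline:** Sec. 2 reviews the convex form of the $\mathcal L_2$ gain. Sec. 3 states the theorems, Sec. 4 gives applications, and Sec. 5 sketches the argument. The appendices contain the full proofs.

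## 2 Review of convex parameterization for the $\mathcal L_2$ gain

Write $|v|_M^2=v^*Mv$ for a symmetric, possibly indefinite, matrix $M$, and put $G=BR^{-1}B^\top$. Let $\mathcal S$ consist of the triples $(L,P,t)$ with $P\succ0$ and $t>0$ that satisfy, in continuous time,

$$AP+PA^\top+BL+L^\top B^\top+PQP+L^\top RL+tW\preceq0. \tag{3}$$

In discrete time the condition is that, for all $v,b\in\mathbb R^n$ and $\zeta\in\mathbb R^p$,

$$|v|^2_{P-tW}+|b-A^\top v|^2_{Q^{-1}}+|\zeta-B^\top v|^2_{R^{-1}}-|Pb+L^\top\zeta|^2_{P^{-1}}\ge0. \tag{4}$$

Both sets are convex. With $L=KP$, these are the dissipation inequalities of the transposed closed loop. Its inputs in (4) are $b-A^\top v$ and $\zeta-B^\top v$. The bounded real lemma [20] states that

$$\mathcal L(K)\le1/t\quad\Longleftrightarrow\quad(KP,P,t)\in\mathcal S\text{ for some }P.$$

The nonstrict version applies because $Q\succ0$ makes the transposed system controllable. Positivity of $P$ corresponds to stability because $W\succ0$. Thus the convex problem is to minimize $1/t$ over $\mathcal S$. We write $t^*=1/\inf\mathcal L$.

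**Bounds on the variables.** Completing squares in (3) shows that $\mathcal S$ is bounded. Testing (3) on an eigenvector of $P$ gives

$$\lambda_{\min}(P)\ge\frac{t\lambda_{\min}(W)}{2\|A+BK\|}. \tag{5}$$

In (4), the choices $v=0$ and $(b,\zeta)=(A^\top v,B^\top v)$ give $tW\preceq P\preceq Q^{-1}$ and $KPK^\top\preceq R^{-1}$.

So in both settings $\mathcal S$ is bounded, and $P^{-1}$ is bounded whenever $K$ and $1/t$ are. Taking limits shows that $\mathcal L$ is lower semicontinuous. In discrete time its sublevel sets are compact, so its minimum is attained.

**Riccati equations.** A *Riccati pair at level $t>0$* consists of real matrices $P_+\succ0$ and $F$ with the following properties. In continuous time, the spectrum of $F$ lies in the closed left half plane and

$$AP_++P_+A^\top+P_+QP_+-G+tW=0,\qquad F=-A^\top-QP_+. \tag{6}$$

In discrete time, the spectrum lies in the closed unit disc and

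$$\begin{gathered}Y:=P_+-tW\succeq0,\qquad H:=Y+G+AQ^{-1}A^\top,\\ HF=AQ^{-1},\qquad P_+=Q^{-1}-F^\top HF.\end{gathered}\tag{7}$$

A *boundary eigenvalue* is one on the imaginary axis or the unit circle, respectively.

**Lemma 1.** *If $\mathcal L$ attains its minimum, there is a Riccati pair at level $t^*$. Conversely, if a Riccati pair at level $t$ has an $F$ with a boundary eigenvalue, then the minimum is attained and $t=t^*$.*

The proof is in Appendix B.2. Fix a pair at level $t^*$. Let $k$ be the largest size of a Jordan block of $F$ at a boundary eigenvalue, with $k=0$ if there is none.

## 3 Main result

We first consider a general pair of problems as in [1], without differentiability.

**Assumption 1.** *The set $\mathcal S$ of triples $(L,P,Z)$ is convex, and $f:\mathcal S\to\mathbb R$ is convex.*

**Assumption 2.** *The matrix $P$ is invertible on $\mathcal S$. On $\mathcal S_K=\{LP^{-1}:(L,P,Z)\in\mathcal S\}$,*

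$$\mathcal L(K)=\min\{f(L,P,Z):(L,P,Z)\in\mathcal S,\ LP^{-1}=K\},$$

*and $\mathcal L=+\infty$ elsewhere. The set $\mathcal K^*$ of minimizers of $\mathcal L$ is nonempty.*

A triple attaining this minimum is a *lift* of $K$. We write $(L^*,P^*,Z^*)$ for a lift of $K^*\in\mathcal K^*$. The next assumption makes the constants uniform on a set $\Omega\subseteq\mathcal S_K$.

**Assumption 3.** *The cost is bounded on $\Omega$, and lifts can be chosen so that $\kappa:=\sup_{\mathcal K^*}\|P^*\|\cdot\sup_\Omega\|P^{-1}\|<\infty$.*

**Theorem 1.** *Under Assumptions 1 and 2, the following hold.*

1. *Let $q\ge1$ and let Assumption 3 hold. If, for some $c>0$,*
$$\operatorname{gap}(K)\ge c\operatorname{dist}(K,\mathcal K^*)^q \tag{8}$$
*on $\Omega$, then (2) holds on $\Omega$ with $\theta=1-1/q$ and $C=c^{1/q}/\kappa$.*

   *Conversely, suppose $\mathcal L$ is lower semicontinuous. Fix $K^*\in\mathcal K^*$ and a level $a$, and put $\Omega_r=\{K:\mathcal L(K)\le a,\ \|K-K^*\|_F<r\}$ for $0<r\le\infty$. If (2) holds on $\Omega_{2r}$ with $\theta=1-1/q$, then (8) holds on $\Omega_r$ with $c=(C/q)^q$.*

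2. *Suppose $P\succ0$ on $\mathcal S$ and $f-\operatorname{Tr}(RLP^{-1}L^\top)$ is convex for some $R\succ0$. Then, for every $K\in\mathcal S_K$,*
$$\operatorname{gap}(K)\le\frac{\|P^*\|}{4\lambda_{\min}(R)\lambda_{\min}(P)^2}\,|\nabla\mathcal L|(K)^2.$$

3. *Let $f_v=f+\langle v,(L,P)\rangle$, where $v$ ranges over an open set on which $\inf_{\mathcal S}f_v$ is finite. For almost every $v$, the policy cost defined by $f_v$ is gradient dominant on every $\Omega$ for which it satisfies Assumptions 2 and 3.*

**Remark 1.** The identity

$$K-K^*=\big(L-L^*-K^*(P-P^*)\big)P^{-1} \tag{9}$$

shows that strong convexity of $f$ implies (8) with $q=2$. Part 1 therefore contains the strongly convex case of [1]. It asks for no growth in directions that leave $K$ unchanged, and it allows many minimizers. In part 3, if $\mathcal S$ is compact and $f$ is continuous, the assumptions hold for every $v$ with $\Omega=\mathcal S_K$.

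By Sec. 2, the $\mathcal L_2$ gain satisfies Assumptions 1–3 on bounded subsets of sublevel sets whenever its minimum is attained. Call an exponent *valid* if (2) holds on every such subset. Call it *exact* if, in addition, no smaller exponent is valid.

**Theorem 2.** *Consider the $\mathcal L_2$ gain of (1). In continuous time, assume that its minimum is attained.*

1. *In continuous time, $k\ge1$ and the exponent $1-1/(2k)$ is exact. Every $k\in\{1,\dots,n\}$ occurs.*

2. *In discrete time, the exponent $1-1/q$ is valid, where*
$$q=\begin{cases}2,&k=0,\\2k,&k\ge1,\text{ and either }Y\succ0\text{ or all eigenvalues of }F\text{ have modulus }1,\\4k,&\text{otherwise}.\end{cases}$$
*It is exact when $Y\succ0$. For every $n\ge2$ and $p\ge1$, the exponent $1-1/(4n-4)$ is valid for all plants and exact for some plant.*

3. *In either setting, fix $B,Q,R$. For all admissible $(A,W)$ outside a closed set of measure zero, the exponent $1/2$ is valid.*

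**Remark 2.** In continuous time, (6) gives

$$(i\omega I+A^\top)^*Q^{-1}(i\omega I+A^\top)+G-t^*W=(i\omega I-F)^*Q^{-1}(i\omega I-F).$$

Hence $2k$ is the highest order to which the smallest eigenvalue of the left side vanishes in $\omega$. The exponent measures how flat the performance limit is at a bottleneck frequency.

**Remark 3.** Boundedness cannot be dropped in continuous time. For $A=-1$ and $B=Q=R=W=1$, the cost $(1+K^2)/(1-K)^2$ has minimum $1/2$. As $K\to-\infty$, it tends to $1$ and its derivative tends to zero. In discrete time, Theorem 2 covers entire sublevel sets. Taking the square root of the cost changes none of the exponents.

## 4 Control problems covered by the main theorems

### 4.1 Mixed $\mathcal H_2/\mathcal H_\infty$ design

In continuous time, fix $t\in(0,t^*)$, $Q_2\succeq0$ and $R_2\succ0$. For a stabilizing controller with squared gain at most $1/t$, define

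$$\mathcal L_{\rm mix}(K)=\min\{\operatorname{Tr}((Q_2+K^\top R_2K)P):(KP,P,t)\in\mathcal S\}.$$

Set $\mathcal L_{\rm mix}=+\infty$ elsewhere. Up to the factor $t$, this is the usual upper bound on the $\mathcal H_2$ cost in mixed design.

**Corollary 1.** *The mixed cost attains its minimum, and every feasible $K$ satisfies*

$$\mathcal L_{\rm mix}(K)-\min\mathcal L_{\rm mix}\le\frac{\|P^*\|\,\|A+BK\|^2}{t^2\lambda_{\min}(R_2)\lambda_{\min}(W)^2}\,|\nabla\mathcal L_{\rm mix}|(K)^2.$$

*In particular, it is gradient dominant on every sublevel set.*

*Proof.* By (5), the feasible $P$ for a fixed $K$ form a compact set, and $\mathcal L_{\rm mix}(K)\ge c\|K\|^2/(1+\|K\|)$. Taking limits of lifts shows that sublevel sets are closed, hence compact. So Assumption 2 holds. The convex objective is $\operatorname{Tr}(Q_2P)+\operatorname{Tr}(R_2LP^{-1}L^\top)$. Apply part 2 of Theorem 1 and (5). □

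### 4.2 Minimizing the $\mathcal L_2$ gain by subgradient descent

In discrete time, consider $K_{j+1}=K_j-\alpha g_j$, where $g_j$ is any Clarke subgradient of $\mathcal L$ at $K_j$.

**Corollary 2.** *Let $K_0$ be stabilizing and let $q$ be as in Theorem 2. There is $c_0>0$ such that, for $0<\epsilon<1/2$, the step size $\alpha=c_0\epsilon^{2-2/q}$ produces an iterate with gap at most $\epsilon$ within*

$$O(\epsilon^{-1}\log(1/\epsilon))\ \text{ steps if }q=2,\qquad O(\epsilon^{-3+4/q})\ \text{ steps if }q>2.$$

*All iterates up to that one are stabilizing. The constants depend on the plant and on $K_0$.*

The first bound applies to almost every plant. The proof is in Appendix C.

## 5 Proof sketch

Theorem 1 uses the direction from [1], obtained by moving a lift toward an optimal lift. In controller coordinates this direction factors as $(K^*-K)P^*P^{-1}$. It is short whenever the controllers are close, even if their lifts are far apart.

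For Theorem 2, we center the constraint at a Riccati pair. Testing the resulting inequality at frequencies near a boundary eigenvalue shows that an $\epsilon$-optimal lift has error $O(\epsilon^{1/(2k)})$ on the corresponding invariant subspace. In discrete time, a singular $Y$ can cost one further square root. In all remaining directions there is a strictly feasible point, which repairs the constraint without further loss. Rescaled Lyapunov matrices give the matching lower bounds.

Two questions remain open. For individual discrete time plants with singular $Y$, our exponent is an upper bound, shown to be sharp only in the worst case. We also do not estimate how the constants in Theorem 2 depend on the plant.

## References

[1] Y. Sun and M. Fazel, "Analysis of policy gradient descent for control: Global optimality via convex parameterization," 2022.

[2] M. Fazel, R. Ge, S. Kakade, and M. Mesbahi, "Global convergence of policy gradient methods for the linear quadratic regulator," *ICML*, 2018.

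[3] H. Mohammadi, A. Zare, M. Soltanolkotabi, and M. Jovanović, "Global exponential convergence of gradient methods over the nonconvex landscape of the linear quadratic regulator," *IEEE CDC*, 2019.

[4] J. Umenberger, M. Simchowitz, J. Perdomo, K. Zhang, and R. Tedrake, "Globally convergent policy search over dynamic filters for output estimation," arXiv:2202.11659.

[5] Y. Zheng, C.-F. Pai, and Y. Tang, "Benign nonconvex landscapes in optimal and robust control, Part II: Extended convex lifting," arXiv:2406.04001.

[6] Y. Watanabe and Y. Zheng, "Revisiting strong duality, hidden convexity, and gradient dominance in the linear quadratic regulator," preprint, 2025.

[7] X. Guo and B. Hu, "Global convergence of direct policy search for state-feedback $\mathcal H_\infty$ robust control: A revisit of nonsmooth synthesis with Goldstein subdifferential," *NeurIPS*, 2022.

[8] Y. Watanabe, F.-Y. Liao, and Y. Zheng, "Policy optimization in robust control: Weak convexity and subgradient methods," preprint, 2025.

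[9] X. Wang and Y. Tang, "Zeroth-order nonsmooth nonconvex optimization with convex liftings and its application to state-feedback $\mathcal H_\infty$ policy optimization," arXiv:2608.23178.

[10] I. Fatkhullin, N. He, and Y. Hu, "Stochastic optimization under hidden convexity," *SIAM J. Optim.*, 2025.

[11] K. Zhang, B. Hu, and T. Başar, "Policy optimization for $\mathcal H_2$ linear control with $\mathcal H_\infty$ robustness guarantee: Implicit regularization and global convergence," arXiv:1910.09496.

[12] C.-F. Pai, Y. Watanabe, Y. Tang, and Y. Zheng, "Policy optimization of mixed $\mathcal H_2/\mathcal H_\infty$ control: Benign nonconvexity and global optimality," arXiv:2603.04843.

[13] J. Bolte, T. P. Nguyen, J. Peypouquet, and B. Suter, "From error bounds to the complexity of first-order descent methods for convex functions," *Math. Program.*, 2017.

[14] D. Azé and J.-N. Corvellec, "Nonlinear error bounds via a change of function," *J. Optim. Theory Appl.*, 2017.

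[15] D. Drusvyatskiy, A. Ioffe, and A. Lewis, "Generic minimizing behavior in semi-algebraic optimization," arXiv:1504.07694.

[16] J. Sturm, "Error bounds for linear matrix inequalities," *SIAM J. Optim.*, 2000.

[17] P. Yu, G. Li, and T. K. Pong, "Kurdyka–Łojasiewicz exponent via inf-projection," arXiv:1902.03635.

[18] H. Waki and N. Sebe, "Application of facial reduction to $H_\infty$ state feedback control problem," arXiv:1606.03529.

[19] V. Mehrmann and H. Xu, "Eigenstructure perturbations for a class of Hamiltonian matrices and solutions of related Riccati inequalities," arXiv:2311.14202.

[20] A. Rantzer, "On the Kalman–Yakubovich–Popov lemma," *Systems Control Lett.*, 1996.

[21] P. Lancaster and L. Rodman, *Algebraic Riccati Equations*, Clarendon Press, 1995.

[22] D. Davis and D. Drusvyatskiy, "Stochastic model-based minimization of weakly convex functions," *SIAM J. Optim.*, 2019.

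## A Proof of Theorem 1

Let $K$ be nonoptimal, let $K^*\in\mathcal K^*$, and let $\xi,\xi^*$ be their lifts. Put $D=K^*-K$ and $\xi_\tau=(1-\tau)\xi+\tau\xi^*$. The controller of $\xi_\tau$ is

$$K_\tau=K+\tau DP^*P_\tau^{-1}=K+\tau V+o(\tau),\qquad V=DP^*P^{-1}\ne0.$$

**Part 1.** Convexity gives $\mathcal L(K_\tau)\le f(\xi_\tau)\le\mathcal L(K)-\tau\operatorname{gap}(K)$. Therefore

$$|\nabla\mathcal L|(K)\ge\frac{\operatorname{gap}(K)}{\|V\|_F}\ge\frac{\operatorname{gap}(K)}{\kappa\|K-K^*\|_F}.$$

Take the supremum over $K^*$ and apply (8).

The converse is the standard Ekeland argument; see [14]. Put $h=\operatorname{gap}^{1/q}$. Suppose $K\in\Omega_r$ and $h(K)<\beta\operatorname{dist}(K,\mathcal K^*)$ for some $\beta<C/q$. Ekeland's principle gives a point $K'$ that minimizes $h+\beta\|\cdot-K'\|_F$ and satisfies

$$h(K')+\beta\|K'-K\|_F\le h(K).$$

Then $\|K'-K\|_F<\operatorname{dist}(K,\mathcal K^*)$, so $K'\in\Omega_{2r}\setminus\mathcal K^*$. Since $x^q-y^q\le qx^{q-1}(x-y)$ for $x\ge y\ge0$, the minimizing property gives $|\nabla\mathcal L|(K')\le q\beta\operatorname{gap}(K')^{1-1/q}$. This contradicts (2).

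**Part 2.** Let $\phi=\operatorname{Tr}(RLP^{-1}L^\top)$. Direct differentiation gives

$$\nabla\phi(\xi)[\xi^*-\xi]=\phi(\xi^*)-\phi(\xi)-\operatorname{Tr}(RDP^*D^\top).$$

Since $f-\phi$ is convex,

$$\mathcal L(K_\tau)\le\mathcal L(K)-\tau\big(\operatorname{gap}(K)+\operatorname{Tr}(RDP^*D^\top)\big)+o(\tau).$$

With $x=\|D(P^*)^{1/2}\|_F$, it follows that

$$\operatorname{gap}(K)\le|\nabla\mathcal L|(K)\frac{\|P^*\|^{1/2}}{\lambda_{\min}(P)}\,x-\lambda_{\min}(R)x^2.$$

Maximize the right side over $x$.

**Part 3.** Write $y=(L,P)$. The function $\varphi(v)=-\inf_{\mathcal S}f_v$ is convex. By Alexandrov's theorem it has a second order expansion at almost every $v$ in the given open set. At such a point there are $\bar y$ and $M,r>0$ with

$$\varphi(v+h)\le\varphi(v)-\langle h,\bar y\rangle+M|h|^2\qquad(|h|\le r).$$

Every feasible point satisfies $f_v+\langle h,y\rangle\ge-\varphi(v+h)$. Choosing $h$ parallel to $\bar y-y$ gives

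$$f_v-\inf f_v\ge\min\Big\{\frac{|y-\bar y|^2}{4M},\frac{r|y-\bar y|}{2}\Big\}.$$

So every optimal lift has $y=\bar y$. On $\Omega$ the gap is bounded, and hence $|y-\bar y|=O(\operatorname{gap}^{1/2})$. Equation (9) gives (8) with $q=2$, and part 1 applies. □

## B Proof of Theorem 2

Constants $c,C>0$ may change from line to line. They do not depend on $\epsilon$ or on the feasible point. Real quadratic forms are extended to complex vectors as Hermitian forms.

### B.1 A normal form

Take a Riccati pair at level $t_+$, and write $P=P_+-\Delta$ and $t=t_+-\epsilon$. We show that, for $P\succ0$, the constraint (3) or (4) is equivalent to nonnegativity of the quadratic form

$$m(z,e,\zeta)=-|z|^2_{\mathcal D(\Delta)}-2e^\top\Delta Ez-2\zeta^\top Nz+\psi(e,\zeta)+\varrho, \tag{10}$$

with the following definitions.

*Continuous time.* Put $K_+=-R^{-1}B^\top P_+^{-1}$ and

$$\begin{gathered}N=L-K_+P_+,\qquad E=I,\qquad\mathcal D(\Delta)=F^\top\Delta+\Delta F,\\ \psi=|e|^2_{Q^{-1}}+|\zeta|^2_{R^{-1}},\qquad\varrho=\epsilon|z|_W^2.\end{gathered}$$

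Subtracting (6) from (3) gives $\mathcal D(\Delta)+\Delta Q\Delta+N^\top RN\preceq\epsilon W$. Minimizing (10) over $(e,\zeta)$ gives the same condition.

*Discrete time.* Put $K_+=-R^{-1}B^\top FP_+^{-1}$ and

$$\begin{gathered}N=L-K_+P,\qquad E=F,\qquad\mathcal D(\Delta)=F^\top\Delta F-\Delta,\\ \psi=|e|_Y^2+|A^\top e+K_+^\top\zeta|^2_{Q^{-1}}+|\zeta-B^\top e|^2_{R^{-1}},\\ \varrho=\epsilon|Fz+e|_W^2-|e|^2_\Delta-|N^\top\zeta|^2_{P^{-1}}.\end{gathered}$$

Use the invertible substitution $z=b+K_+^\top\zeta$, $e=v-Fz$. At $(\Delta,N,\epsilon)=0$, equation (7) turns the left side of (4) into

$$|v-Fb|_H^2-2\zeta^\top R^{-1}B^\top(v-Fb)+|\zeta|^2_{R^{-1}}-|K_+^\top\zeta|^2_{P_+}.$$

This depends only on $(e,\zeta)$, because $v-Fb=e+FK_+^\top\zeta$. Evaluating (4) at $z=0$ identifies it with $\psi$. The other terms of (10) follow from $v=Fz+e$ and $Pb+L^\top\zeta=Pz+N^\top\zeta$.

In both settings $\psi\ge0$, so $(K_+P_+,P_+,t_+)\in\mathcal S$. Put $\mathcal E=\{0\}$ in continuous time and $\mathcal E=\ker Y$ in discrete time. Then

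$$\ker\psi=\{(e,B^\top e):e\in\mathcal E\}. \tag{11}$$

Only the inclusion $\supseteq$ in discrete time needs proof. For $e\in\ker Y$, test (4) at this feasible point with $(v,b,\zeta)=(e,A^\top e,B^\top e)$. This gives $(A+BK_+)^\top e=0$, as required.

### B.2 Proof of Lemma 1

For the converse statement, let $z$ be an eigenvector of $F$ at a boundary eigenvalue. Then $z^*\mathcal D(\Delta)z=0$, so $m(z,0,0)\ge0$ forces $\epsilon\ge0$. Hence $t_+=t^*$ and $K_+$ is optimal.

For existence, take an optimal lift $(L^*,P^*,t^*)$.

In continuous time we use [21, Theorem 9.1.1]. It states the following for $D\succeq0$, $(A_0,D)$ stabilizable and $C_0$ symmetric. If $XDX-XA_0-A_0^\top X-C_0\preceq0$ has a symmetric solution, then it has a largest solution $X_+$. This solution gives equality, and $A_0-DX_+$ has spectrum in the closed left half plane.

Apply this with $D=Q$, $A_0=-A^\top$ and $C_0=G-t^*W$. Completing the square in $L$ in (3) shows that $P^*$ solves the inequality. So $P_+=X_+\succeq P^*\succ0$.

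In discrete time, put $\ell(v,b)=|b-A^\top v|^2_{Q^{-1}}+|v|^2_{G-t^*W}$. For $P\succeq t^*W$, define $\mathcal T(P)$ by

$$|b|^2_{\mathcal T(P)}=\min_v\big(|v|_P^2+\ell(v,b)\big).$$

The minimum exists because the quadratic is nonnegative. The map $\mathcal T$ is monotone and $\mathcal T(P)\preceq Q^{-1}$. Setting $\zeta=0$ in (4) gives $P^*\preceq\mathcal T(P^*)$.

The iterates $\mathcal T^j(Q^{-1})$ therefore decrease and dominate every $P$ with $t^*W\preceq P\preceq\mathcal T(P)$. Their limit $P_+\succeq P^*$ is a fixed point, because infima commute. It is thus the largest such $P$. The optimality condition in $v$ gives a matrix $F_0$ satisfying the equations (7), and

$$|v|^2_{P_+}+\ell(v,b)-|b|^2_{P_+}=|v-F_0b|_H^2.$$

Suppose $g^*F_0=\mu g^*$ with $|\mu|>1$ and $0\ne g\perp\ker H$. Then $|v-F_0b|_H^2\ge c|g^*v-\mu g^*b|^2$. For small $s>0$, the form $c|x-\mu y|^2+s(|x|^2-|y|^2)$ on $\mathbb C^2$ is nonnegative, since its second term is positive on the line $x=\mu y$. Hence $P'=P_++s\operatorname{Re}(gg^*)$ satisfies $P'\preceq\mathcal T(P')$, contradicting maximality.

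By the Hautus test, all eigenvalues of $F_0$ outside the closed disc are therefore controllable through $\ker H$. Pole placement gives a real $F$ with $H(F-F_0)=0$ and spectrum in the closed disc. It still satisfies (7). □

### B.3 The growth bound

From now on $t_+=t^*$. Put $q=\max\{2,2k\}$ in continuous time, and take $q$ from Theorem 2 in discrete time. Let $\mathcal C$ be the real spectral subspace of $F$ for its boundary eigenvalues. Let $\mathcal U$ be the smallest $F$-invariant subspace containing $\mathcal C+\mathcal E$, and define the linear space

$$\mathcal A=\{(\Delta,N):\Delta\mathcal U=0,\ N\mathcal U=0,\ N^\top B^\top\mathcal E=0\}.$$

**Lemma 2.** *Inequality (8) holds on every bounded subset of a sublevel set. Every optimal lift has $(\Delta,N)\in\mathcal A$.*

*Proof.* Take $(L,P,t^*-\epsilon)\in\mathcal S$ with $\epsilon>0$ small. Put $\delta=\epsilon^{1/(2k)}$ if $k\ge1$, and $\delta=\epsilon$ if $k=0$. Recall that $\Delta$ and $N$ are bounded.

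*Step 1: a Lyapunov inequality.* In (10) we have $\psi+\varrho\le C(|e|^2+|\zeta|^2+\epsilon|z|^2)$. Minimizing over $(e,\zeta)$ gives

$$\mathcal D(\Delta)+cU^\top U\preceq C\epsilon I,\qquad U=\begin{bmatrix}\Delta E\\N\end{bmatrix}. \tag{12}$$

*Step 2: boundary eigenvalues.* Let $z_1,\dots,z_r$ be a Jordan chain at a boundary eigenvalue $\lambda$, so $r\le k$. The vector $z(s)=\sum_js^{j-1}z_j$ satisfies

$$Fz(s)=(\lambda+s)z(s)-s^rz_r.$$

Take $s$ small with $\lambda+s$ on the boundary, and write $z=z(s)$. In continuous time,

$$z^*\mathcal D(\Delta)z=-2\operatorname{Re}(s^rz^*\Delta z_r).$$

In discrete time $|z|^2_\Delta=|Fz+s^rz_r|^2_\Delta$, so

$$z^*\mathcal D(\Delta)z=-2\operatorname{Re}(\bar s^{\,r}z_r^*\Delta Fz)-|s|^{2r}|z_r|_\Delta^2.$$

In both cases (12) gives $c|Uz|^2\le C(\epsilon+|s|^r|Uz|+|s|^{2r})$. Hence

$$|Uz(s)|\le C(\sqrt\epsilon+|s|^r).$$

Put $\rho=\epsilon^{1/(2r)}$. For $l=1,\dots,r$, use $s_l=il\rho$ in continuous time and $s_l=\lambda(e^{il\rho}-1)$ in discrete time. The numbers $s_l/\rho$ have distinct limits as $\rho\to0$, so their Vandermonde matrix has a bounded inverse. Therefore $\rho^{j-1}|Uz_j|\le C\rho^r$, which gives $|Uz_j|\le C\rho\le C\delta$. Since $E\mathcal C=\mathcal C$,

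$$\|\Delta|_{\mathcal C}\|+\|N|_{\mathcal C}\|\le C\delta. \tag{13}$$

*Step 3: distance to $\mathcal A$.* We claim that

$$\operatorname{dist}((\Delta,N),\mathcal A)\le C\epsilon^{1/q}. \tag{14}$$

It suffices to bound the three linear maps that define $\mathcal A$. If $\mathcal E=\{0\}$ or $\mathcal C=\mathbb R^n$, this is done by (13). Otherwise time is discrete and $\epsilon^{1/q}=\sqrt\delta$.

Let $\mathcal V$ be the stable spectral subspace of $F$, so that $\mathbb R^n=\mathcal C\oplus\mathcal V$. Summing (12) along the orbit of $z\in\mathcal V$ gives

$$c\sum_{j\ge0}|UF^jz|^2\le|z|_\Delta^2+C\epsilon|z|^2. \tag{15}$$

Together with (13), this implies $\Delta\succeq-C\delta I$. For a unit vector $e\in\mathcal E$, the inequality $m(0,e,B^\top e)\ge0$ and (11) give

$$|e|_\Delta^2+|N^\top B^\top e|^2_{P^{-1}}\le C\epsilon.$$

Since $P$ is bounded, $|N^\top B^\top e|\le C\sqrt\delta$. Cauchy–Schwarz for the bounded matrix $\Delta+C\delta I\succeq0$ gives $|\Delta e|\le C\sqrt\delta$.

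Write $e=e_0+e_1$ with $e_0\in\mathcal C$ and $e_1\in\mathcal V$. By (13), $|e_1|^2_\Delta\le C\delta$. Apply (15) to $e_1$ and (13) to the orbit of $e_0$. This yields

$$|\Delta F^{j+1}e|+|NF^je|\le C\sqrt\delta\qquad(0\le j<n).$$

The vectors $F^je$ and the subspace $\mathcal C$ span $\mathcal U$, so (14) follows. An optimal lift is feasible for every small $\epsilon>0$, and so it lies in $\mathcal A$.

*Step 4: restoring feasibility.* Set $\epsilon=0$ in (10). In discrete time, also replace $-|N^\top\zeta|^2_{P^{-1}}$ by $|a|_P^2-2\zeta^\top Na$ with a new variable $a\in\mathbb R^n$. Minimizing over $a$ recovers the original term when $P\succ0$. In continuous time $a$ is absent.

The resulting form has a matrix $M(\Delta,N)$ that is affine in $(\Delta,N)$. At our feasible point, $M\succeq-C\epsilon I$. Let

$$\mathcal N=\{(z,e,\zeta,a):z\in\mathcal U,\ (e,\zeta)\in\ker\psi,\ a=0\}.$$

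For $(\Delta,N)\in\mathcal A$, each term of the form is unchanged by adding a vector of $\mathcal N$ to its argument. Hence $M\mathcal N=0$ on $\mathcal A$.

The map induced by $F$ on $\mathbb R^n/\mathcal U$ is strictly stable. Its Lyapunov equation gives a symmetric $\Delta_0$ with $\Delta_0\mathcal U=0$ and $\mathcal D(\Delta_0)=-\Pi$, where $\Pi$ projects orthogonally onto $\mathcal U^\perp$.

On $\mathcal N^\perp$, the $z$-block of $M(s\Delta_0,0)$ is $sI$. The complementary block is a fixed positive definite matrix plus $O(s)$, and the off-diagonal block is $O(s)$. Thus, for a fixed small $s>0$,

$$M(s\Delta_0,0)\succ0\quad\text{on }\mathcal N^\perp. \tag{16}$$

Project $(\Delta,N)$ onto $\mathcal A$. By (14), the projection satisfies $M\succeq-C\epsilon^{1/q}I$. Take its convex combination with $(s\Delta_0,0)$, giving the latter the weight $C'\epsilon^{1/q}$ for a large constant $C'$. The result has $M\succeq0$ and lies within $O(\epsilon^{1/q})$ of $(\Delta,N)$.

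Finally, let $K$ range over a bounded subset of a sublevel set, and apply this construction to its lift. Then $\epsilon\le(t^*)^2\operatorname{gap}(K)$ and $P\succeq cI$. For small $\epsilon$, the repaired point has $P'\succeq cI/2$. It therefore defines an optimal controller within $O(\epsilon^{1/q})$ of $K$. For $\epsilon$ bounded away from zero, (8) follows from boundedness. □

Theorem 1 now gives validity of $1-1/q$. The case $q=4k$ requires $k\le n-1$, and $2n\le4n-4$ for $n\ge2$. So $q\le4n-4$ whenever $n\ge2$.

If $\mathcal E=\{0\}$, then $k\ge1$. Otherwise $\mathcal N=\{0\}$, and (16) would make some $\epsilon<0$ feasible.

### B.4 Lower bounds

By the converse in Theorem 1, an exponent $1-1/q$ is exact if it is valid and the following holds. There are controllers tending to $K_+$ as $\epsilon\to0$, with gap $O(\epsilon)$ and distance at least $c\epsilon^{1/q}$ from $\mathcal K^*$.

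**Lemma 3.** *Suppose $k\ge1$, and fix $C_1>0$. There are a real vector $h\not\perp\mathcal C$ and $c_1>0$ with the following property. For every small $\delta>0$, some symmetric $\Gamma$ satisfies $\|\Gamma\|=O(\delta)$, $\Gamma\succeq c_1\delta hh^\top$, and*

$$|z|^2_{\mathcal D(\Gamma)}+\tfrac12\delta^{2k}|Ez|_W^2\ge C_1|\Gamma Ez|^2+c_1\delta^2(h^\top z)^2\qquad(z\in\mathbb R^n). \tag{17}$$

*Proof.* Let $J$ be the $k\times k$ upper shift. Choose coordinates $T\in\mathbb C^{k\times n}$ on a largest boundary Jordan block, so that $TF=(\lambda I+J)T$ in continuous time and $TF=\lambda(I+J)T$ in discrete time. Let $h^\top$ be the real part of the last row of $T$. After multiplying $T$ by a phase if necessary, $h\not\perp\mathcal C$.

The system $\dot y=Jy$ is observable from $y_1$, so output injection can move its spectrum into the open right half plane. Lyapunov's theorem then gives $X\succ0$ with $J^\top X+XJ$ positive definite on $\{y_1=0\}$. Hence, for some $C_2,c_2>0$,

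$$y^*(J^\top X+XJ)y+C_2|y_1|^2\ge c_2|y|^2.$$

Set

$$S=\operatorname{diag}(\delta^{k-1},\dots,\delta,1),\qquad y=STz,\qquad\Gamma=\beta\delta\operatorname{Re}(T^*SXST).$$

Since $SJ=\delta JS$, in both settings

$$|z|^2_{\mathcal D(\Gamma)}\ge\beta\delta^2y^*(J^\top X+XJ)y,\qquad|\Gamma Ez|\le C\beta\delta|y|.$$

Also $\delta^{2k}|Ez|_W^2\ge c\delta^{2k}|Tz|^2\ge c\delta^2|y_1|^2$. For a fixed small $\beta>0$, the left side of (17) minus $C_1|\Gamma Ez|^2$ is therefore at least $\frac12c_2\beta\delta^2|y|^2$. The claims follow from $|y|\ge|y_k|\ge|h^\top z|$ and $|z|^2_\Gamma=\beta\delta\,y^*Xy$. □

Below we take $\epsilon=\delta^{2k}$. In discrete time we use $|Fz+e|_W^2\ge\frac12|Fz|_W^2-|e|_W^2$.

**Continuous time, or discrete time with $Y\succ0$.** Here $\psi$ is positive definite. Take $\Delta=-\Gamma$ and $N=\pm\sigma uh^\top$, where $u\in\mathbb R^p$ is a unit vector and $\sigma=c'\delta$. For small $\delta$, the terms of (10) involving only $(e,\zeta)$ are at least $\psi/2$. Minimizing over $(e,\zeta)$ gives

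$$m\ge|z|^2_{\mathcal D(\Gamma)}+\tfrac\epsilon2|Ez|^2_W-C_1\big(|\Gamma Ez|^2+|Nz|^2\big),$$

where $C_1$ depends only on $\psi$. Use this $C_1$ in Lemma 3, and choose $c'>0$ with $C_1c'^2\le c_1$. Both signs are then feasible. They give controllers $K',K''\to K_+$ with gap $O(\epsilon)$.

Fix $z\in\mathcal C$ with $h^\top z\ne0$. By Lemma 2, every optimal $K$ satisfies $KP_+z=K_+P_+z$. However,

$$(K'-K'')P_+z=2\sigma uh^\top P^{-1}P_+z=2\sigma u\big(h^\top z+O(\delta)\big).$$

So one of $K',K''$ is at distance at least $c\delta$ from $\mathcal K^*$. The exponent $1-1/(2k)$ is exact.

To realize any $k\in\{1,\dots,n\}$ in continuous time, take any $B$, let $Q$, $R$ and $P_+$ be identity matrices, and set

$$F=\tfrac14\operatorname{diag}(J,-I_{n-k}),\qquad A=-I-F^\top,\qquad W=G+I+F+F^\top.$$

Then $A$ is stable, $W\succ0$, and (6) holds at $t=1$. Lemma 1 gives $t^*=1$.

**The discrete time worst case.** Let $k=n-1$, let $Q$ and $R$ be identity matrices, and put $F=\operatorname{diag}(I_k+J,\frac12)$. Let $h$ and $g$ be the $k$-th and $n$-th coordinate vectors. For a fixed small $\eta>0$, define

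$$\begin{gathered}A=\eta F,\qquad P_+=I-\eta F^\top F,\qquad Y_0=\eta I-\eta^2FF^\top\succ0,\\ B=\big[\,Y_0h/\sqrt{h^\top Y_0h},\ 0,\dots,0\,\big],\qquad Y=Y_0-BB^\top,\qquad W=P_+-Y.\end{gathered}$$

Then $A$ is stable, $W\succ0$, and $Y\succeq0$ has kernel $\mathbb Rh$. Equations (7) hold with $H=\eta I$ and $t=1$, so $t^*=1$. Put $b_0=B^\top h\ne0$. By Lemma 2, every optimal controller satisfies

$$b_0^\top(K-K_+)=0. \tag{18}$$

Use $T=[I_k\ \ 0]$ in Lemma 3. This gives the present $h$, and $\Gamma$ is supported on the first $k$ coordinates. Take

$$\Delta=-\Gamma+\nu gg^\top,\qquad N=\frac{b_0(\sigma g^\top-h^\top\Delta F)}{|b_0|^2},\qquad\sigma=c'\sqrt\delta.$$

Since $\Delta h=-\Gamma h$, we have $\|N\|=O(\sigma+\delta)$. For small $\nu>0$, also $P\succeq P_+/2$.

Decompose $(e,\zeta)$ as $\tau(h,b_0)$ plus an orthogonal vector of norm $d$. By (11), $\psi\ge c_3d^2$ for some $c_3>0$. The identity $h^\top\Delta F+b_0^\top N=\sigma g^\top$ gives

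$$-2(e^\top\Delta F+\zeta^\top N)z\ge-2\sigma|\tau z_n|-\tfrac12c_3d^2-C_1\big(|\Delta Fz|^2+\sigma^2z_n^2\big),$$

with $C_1$ depending only on the plant. Use this $C_1$ in Lemma 3, and fix a small $\nu\le\min\{c_3/4,1/C_1\}$. Next,

$$-|e|_\Delta^2\ge\tfrac12c_1\delta\tau^2-(c_1\delta+\nu)d^2,$$

$$|N^\top\zeta|^2_{P^{-1}}+\epsilon|e|_W^2\le C(\sigma^2+\delta^2)(\tau^2+d^2).$$

For small $c'$ and $\delta$, the terms involving only $(e,\zeta)$ therefore sum to at least $\frac12c_3d^2+\frac14c_1\delta\tau^2$. Moreover,

$$-|z|^2_{\mathcal D(\Delta)}=|z|^2_{\mathcal D(\Gamma)}+\tfrac34\nu z_n^2,\qquad|\Delta Fz|^2=|\Gamma Fz|^2+\tfrac14\nu^2z_n^2.$$

Combining these estimates with (17) and minimizing over $\tau$ gives

$$m\ge\Big(\frac\nu2-C_1\sigma^2-\frac{4\sigma^2}{c_1\delta}\Big)z_n^2.$$

This is nonnegative for a fixed small $c'>0$.

Thus $K=K_++NP^{-1}$ has gap $O(\epsilon)$ and tends to $K_+$. It satisfies $b_0^\top(K-K_+)Pg=\sigma$. By (18), its distance from $\mathcal K^*$ is at least $c\sqrt\delta=c\epsilon^{1/(4n-4)}$.

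### B.5 Generic plants

Let $\mathcal F_1$ be the set of real $n\times n$ matrices with a boundary eigenvalue. Let $\mathcal F_2$ be the subset with a repeated boundary eigenvalue. Both are semialgebraic.

Each real line $\{F+sI\}$ meets $\mathcal F_1$ in finitely many points. Hence $(F,s)\mapsto F+sI$ has finite fibers on $\mathcal F_1\times\mathbb R$. It maps $\mathcal F_2\times\mathbb R$ into the zero set of the discriminant of the characteristic polynomial. So $\mathcal F_1$ has codimension at least 1, and $\mathcal F_2$ has codimension at least 2.

Fix $B,Q,R$. In continuous time, (6) expresses $(A,W)$ as a rational function of $(F,P_+,t)$. In discrete time, (7) expresses it as a rational function of $(F,H,t)$:

$$A=HFQ,\qquad Y=H-G-HFQF^\top H,\qquad W=(Q^{-1}-F^\top HF-Y)/t.$$

In either case the parameter space has dimension one more than the space of $(A,W)$.

If $q>2$, then either $F\in\mathcal F_2$, or time is discrete with $F\in\mathcal F_1$ and $\det Y=0$. For every fixed $F$, the polynomial $\det Y$ in $H$ is nonzero. Indeed, at $H=sI$ it equals $\pm s^{\dim\ker G}(\pi_G+O(s))$, where $\pi_G$ is the product of the nonzero eigenvalues of $G$.

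The parameters with $q>2$ therefore lie in a semialgebraic set of codimension at least 2. Its image has codimension at least 1, and so does the closure of that image. This proves part 3 and completes the proof of Theorem 2. □

## C Proof of Corollary 2

We use the Moreau envelope argument of [22]. Put $\theta=1-1/q\ge1/2$, $a=\mathcal L(K_0)$ and $\Omega=\{\mathcal L\le a\}$. Choose $r>0$ so that the closed $r$-neighborhood of $\Omega$ consists of stabilizing controllers.

On this neighborhood, $\mathcal L$ is a maximum, over frequencies and unit input vectors, of smooth functions with uniformly bounded first and second derivatives. Its Clarke subgradients $g$ are therefore bounded. There is also $\rho>0$ such that

$$\mathcal L(\hat K)\ge\mathcal L(K)+\langle g,\hat K-K\rangle-\tfrac\rho2\|\hat K-K\|_F^2$$

whenever $\hat K\in\Omega$, $\|K-\hat K\|_F\le r$ and $g\in\partial\mathcal L(K)$.

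Fix $0<\lambda\le\min\{1/(2\rho),r^2/(2a)\}$, and let $\hat K$ attain

$$\varphi(K)=\min_{K'}\Big(\mathcal L(K')+\frac{\|K'-K\|_F^2}{2\lambda}\Big).$$

Suppose $\varphi(K)\le a$, which holds at $K_0$. Then $\hat K\in\Omega$ and $d=\|K-\hat K\|_F\le r$, so $K$ is stabilizing. The difference $D=\mathcal L(K)-\mathcal L(\hat K)$ satisfies $D\ge d^2/(2\lambda)$. Hence $\langle g,\hat K-K\rangle\le-D/2$.

Since $|\nabla\mathcal L|(\hat K)\le d/\lambda$, Theorem 2 gives $\operatorname{gap}(\hat K)^{2\theta}\le CD$. As $D$ is bounded and $2\theta\ge1$, also $\operatorname{gap}(K)^{2\theta}\le CD$. Using $\hat K$ as a candidate in $\varphi(K-\alpha g)$ yields

$$\varphi(K-\alpha g)\le\varphi(K)-c\alpha\operatorname{gap}(K)^{2\theta}+C\alpha^2.$$

Take $\alpha=c_0\epsilon^{2\theta}$ with $c_0\le c/(2C)$, and put $u_j=\varphi(K_j)-\min\mathcal L\le\operatorname{gap}(K_j)$. As long as $\operatorname{gap}(K_j)>\epsilon$,

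$$0\le u_{j+1}\le u_j-\tfrac12c\alpha\max\{u_j,\epsilon\}^{2\theta}.$$

In particular, $\varphi\le a$ is preserved. Halving a value $u\ge\epsilon$ takes $O(1+u^{1-2\theta}/\alpha)$ steps. Once $u_j\le\epsilon$, at most $O(\epsilon^{1-2\theta}/\alpha)$ further steps can have gap above $\epsilon$.

Summing over the halvings gives $O(\epsilon^{-1}\log(1/\epsilon))$ steps if $q=2$. If $q>2$, it gives $O(\epsilon^{1-4\theta})=O(\epsilon^{-3+4/q})$ steps. □
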